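# Sharp Size Bounds for Hyperparameter Distillation of Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tuning a regularization strength requires many passes over the same data, so it is useful to replace the data by a small synthetic set with the same regularization path. Izzo and Zou stated that this cannot be done exactly for logistic regression. They asked how much compression an error tolerance $\varepsilon$ permits, and conjectured that exact compression remains impossible if the path may be reparametrized. We address both problems. For bounded features and bounded models with condition number $2\le\kappa\le 1/\varepsilon$, the worst-case number of weighted synthetic points is $\Theta(\log^2\kappa\,\log^2(1/\varepsilon))$. This does not depend on the dimension or on the original number of points. Without weights, the answer is $\Theta(1/(\alpha\varepsilon))$, where $\alpha\ge\varepsilon$ is the curvature of the objective. We also prove the reparametrization conjecture for almost every dataset in dimension at least two. The exact impossibility statement has exceptions, and we replace it by a lower bound that is valid for every dataset and attained to within one point.

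## 1 Introduction

A training set is rarely used only once. Choosing a regularization strength, for example, means fitting a whole family of models to it. Dataset distillation (DD) [15] aims to make such repeated use cheaper by substituting a small synthetic dataset that produces the same models.

Izzo and Zou [10] formalized this task as *hyperparameter distillation*. They showed that $d$ points suffice for linear regression in dimension $d$. Their Theorem 4 asserts that, for logistic regression, $n$ distinct points can never be replaced by fewer. That theorem concerns zero error and the same regularization strength on both datasets. Removing these two restrictions is posed in [10] as an open question and a conjecture, respectively.

This paper removes both restrictions and proves the following.

- With tolerance $\varepsilon$ and condition number $\kappa\le1/\varepsilon$, a weighted set of $O(\log^2\kappa\,\log^2(1/\varepsilon))$ synthetic points reproduces the whole path, in any dimension. For bounded synthetic features, this is optimal in both parameters.
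- If all points have equal weight, the optimal size is $\Theta(1/(\alpha\varepsilon))$ at curvature $\alpha$. Weights therefore reduce the size from polynomial to polylogarithmic in $1/\varepsilon$.
- For almost every dataset in dimension at least two, no smaller dataset reproduces even one arc of the path, under any correspondence between regularization strengths. This follows from a bound for arbitrary datasets, which also corrects the hyperparameter part of [10, Theorem 4].

## 2 Related Work

The closest work is [10]. Other size bounds for DD include those of [5, 12], which treat kernel ridge regression with fixed regularization. For logistic regression, coresets approximate the loss at every parameter by a weighted sample [13]. Dimension-free sampling bounds were obtained in [2] and made nearly optimal in [1], and their size is of order $\varepsilon^{-2}$. Polynomial approximate sufficient statistics [9] converge geometrically in their degree $p$, but have $\binom{d+p}{p}$ entries. By preserving only the path and using synthetic features, we obtain a size that is both polylogarithmic and dimension-free. Zhu and Chen [16] give sufficient conditions for exact compression based on color refinement. Our example in Section 4.2 is a symmetric instance of the kind they consider.

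Several of our tools come from earlier work. Polynomial approximation of solution paths is studied in [7]. Matching finitely many moments by Carathéodory's theorem is classical, and [11] applies it to regression. Nonnegative polynomials with many zeros are the standard source of lower bounds for moment matching [6]. The difficulty here is that a path reveals only a few of the fourth moments, and only approximately. Obstructing equal-weight quadrature by a very small weight goes back to Bernstein; see [14] for that subject. Our exact result uses Ax's theorem [4], which [3] recently applied to Gaussian mixtures. It also separates sigmoids by their complex poles, as in [8].

## 3 Notation & Formal Problem Statement

A *weighted dataset* is a finitely supported probability measure on pairs $(x,y)\in\mathbb R^d\times\mathbb R$. Its size is its number of atoms. An *unweighted dataset* of size $k$ is the uniform measure on a multiset of $k$ pairs. A pair is *standard* if $\|x\|\le1$ and $y\in\{0,1\}$, and a measure is standard if all its atoms are. We write $\mu$ for the original dataset and $\nu$ for the distilled one.

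The model $\theta^\lambda(\mu)$ minimizes
$$\int\big(\log(1+e^{x^\top\theta})-y\,x^\top\theta\big)\,d\mu+\frac\lambda2\|\theta\|^2 .$$
For $\lambda=0$ we take the minimizer of least norm, if a minimizer exists. The model always lies in the span of the features, and its norm is nonincreasing in $\lambda$. We abbreviate $\theta^\lambda=\theta^\lambda(\mu)$.

Let $\sigma(u)=1/(1+e^{-u})$ and $\tau=\sigma-\frac12$. The gradient of the loss and its Hessian at the origin are
$$G_\mu(\theta)=\int\tau(x^\top\theta)\,x\,d\mu-b_\mu,\qquad H_\mu=\frac14\int xx^\top d\mu,$$
where $b_\mu=\int(y-\frac12)x\,d\mu$. We use the same notation for unnormalized and signed measures. Let $h_-$ and $h_+$ be the smallest and largest eigenvalues of $H_\mu$.

An absolute tolerance is meaningful only once a scale is fixed. We therefore fix a bound $B\ge B_0$ on the model norm, where $B_0$ is an absolute constant specified in Appendix A. All implicit constants depend only on $B$.

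**Definition 1.** *An* instance *is a standard unweighted dataset $\mu$ together with $\lambda_0\ge0$, such that $\lambda_0+h_->0$ and $\theta^{\lambda_0}$ exists with $\|\theta^{\lambda_0}\|\le B$. Its* curvature *is $\lambda_0+h_-$, and its* condition number *is $(\lambda_0+h_+)/(\lambda_0+h_-)$.*

The next definition is the approximate task proposed in [10], which is the case $\lambda_0=0$. Allowing $\lambda_0>0$ also covers separable and rank-deficient data.

**Definition 2.** *A dataset $\nu$ is an* $\varepsilon$-hyperparameter distillation ($\varepsilon$-HD) *if $\|\theta^\lambda(\nu)-\theta^\lambda(\mu)\|\le\varepsilon$ for all $\lambda\ge\lambda_0$.*

A weaker requirement lets the distilled dataset use its own regularization strengths.

**Definition 3.** *A dataset $\nu$ is an* $\varepsilon$-path distillation ($\varepsilon$-PD) *if for every $\lambda\ge\lambda_0$ there is a $\lambda'\ge0$ with $\|\theta^{\lambda'}(\nu)-\theta^\lambda(\mu)\|\le\varepsilon$.*

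## 4 Theoretical Results

### 4.1 Approximate Distillation

We first show that polylogarithmically many weighted points suffice (Theorem 1) and that this number is optimal (Theorem 2). We then determine the optimal size without weights (Theorem 3). All proofs are in the appendices.

**Theorem 1.** *Let $\kappa\ge2$, $0<\varepsilon\le\frac12$ and $m=\log\kappa\,\log(\kappa/\varepsilon)$. Every instance in $\mathbb R^d$ with condition number at most $\kappa$ has a standard weighted $\varepsilon$-HD of size $O(m\min\{m,d\})$.*

For example, fix $\lambda_0>0$. Every standard dataset has $\|\theta^{\lambda_0}\|\le1/(2\lambda_0)$ and condition number at most $1+1/(4\lambda_0)$. Hence $O_{\lambda_0}(\log^2(1/\varepsilon))$ points suffice with no further assumption on the data.

The construction projects the data onto a subspace of dimension $O(m)$ that nearly contains the path. One might therefore expect $O(m)$ points to suffice, as they would for linear regression in that dimension [10, Theorem 3]. For logistic regression, however, the square is necessary.

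**Theorem 2.** *There is a constant $c>0$ with the following property. For all $0<\varepsilon\le c$ and $2\le\kappa\le1/\varepsilon$, there is an instance with distinct features and condition number at most $\kappa$ such that:*

*(a) every weighted $\varepsilon$-HD whose features have norm at most $\varepsilon^{-c}$ has size at least $c\log^2\kappa\,\log^2(1/\varepsilon)$;*

*(b) every weighted $\varepsilon$-PD, with no restriction on its features, has size at least $c\log\kappa\,\log(1/\varepsilon)$.*

*In both parts, the distilled labels may be arbitrary real numbers.*

In this range $\log(\kappa/\varepsilon)\le2\log(1/\varepsilon)$, so part (a) matches Theorem 1 up to a constant factor. The weights in Theorem 1 can be taken rational. The two theorems therefore also determine the number of *distinct* points needed in an unweighted distillation. Counting points with multiplicity gives a very different answer.

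**Theorem 3.** *There is a constant $c>0$ such that the following hold whenever $0<\varepsilon\le\alpha\le c$.*

*(a) Every instance with curvature at least $\alpha$ has a standard unweighted $\varepsilon$-HD of size $O(1/(\alpha\varepsilon))$.*

*(b) There is an instance with $d=1$, $\lambda_0=0$ and curvature at least $\alpha$ for which every unweighted $\varepsilon$-HD has size $\Omega(1/(\alpha\varepsilon))$, even with arbitrary real features and labels.*

### 4.2 Exact Distillation

We now turn to zero error, starting with an example. Take the $2d$ distinct points $(e_i,1)$ and $(e_i/2,0)$ in $\mathbb R^d$. By symmetry, $\theta^\lambda$ is a multiple of the all-ones vector $\mathbf 1$. The two points $(\mathbf 1/d,1)$ and $(\mathbf 1/(2d),0)$ have the same loss on that line, so they give the same model for every $\lambda\ge0$.

Thus [10, Theorem 4] needs an additional hypothesis. Its proof applies the identity theorem to a function of several variables that is only known to vanish on a curve.

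The same example shows that synthetic features are essential in Section 4.1. At $\lambda=1$, each coordinate of $\theta^\lambda$ is $\Theta(1/d)$. A weighted subset of at most $d/2$ original points misses half of the coordinates, and so has error $\Omega(d^{-1/2})$. Subsets therefore need $\Omega(\varepsilon^{-2})$ points in the worst case.

What the path does determine is the projection of the data onto its span. Given $\mu$, let $V=\operatorname{span}\{\theta^\lambda:\lambda>0\}$, and let $P_V$ be the orthogonal projection onto $V$. For any dataset $\rho$, put
$$S(\rho)=\{\pm P_Vx: x\text{ is a feature vector of }\rho\}\setminus\{0\},$$
and let $N(\mu)=|S(\mu)|/2$.

**Theorem 4.** *Let $\mu$ and $\nu$ be arbitrary weighted datasets, and let $I\subset(0,\infty)$ be a nonempty open interval. Suppose that one of the following holds:*

*(a) $\theta^\lambda(\nu)=\theta^\lambda(\mu)$ for all $\lambda\in I$;*

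*(b) $\dim V\ge2$, and for each $\lambda\in I$ there is a $\lambda'\ge0$ with $\theta^{\lambda'}(\nu)=\theta^\lambda(\mu)$.*

*Then $S(\nu)=S(\mu)$, so $\nu$ has at least $N(\mu)$ points.*

*Moreover, let $n,d\ge2$ and fix $y_1,\dots,y_n\in\{0,1\}$. For Lebesgue-almost every $(x_1,\dots,x_n)$, the unweighted dataset $\mu$ on the pairs $(x_i,y_i)$ has $\dim V\ge2$ and $N(\mu)=n$.*

This proves the conjecture of [10] for almost every dataset. The condition $\dim V\ge2$ cannot be dropped from (b): a one-dimensional path is a segment or a ray from the origin, and a single point traces it.

The bound is attained to within one point. Project the features onto $V$, use the loss-preserving map $(x,y)\mapsto(-x,1-y)$ to align signs, and merge equal features by averaging their labels. The result has the same path. Its size is $N(\mu)$, or $N(\mu)+1$ if some feature projects to zero.

## 5 Discussion

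The cost of preserving a logistic regularization path depends strongly on what the distilled set may contain. Exact preservation generically requires all $n$ points, even after reparametrization. With tolerance $\varepsilon$, the worst-case dependence on $\varepsilon$ is at least $\varepsilon^{-2}$ for subsets. It is $\varepsilon^{-1}$ for unweighted synthetic points, and $\log^2(1/\varepsilon)$ for weighted synthetic points of bounded norm.

**Limitations & Future Work** Theorem 2(a) assumes that the synthetic features have norm at most $\varepsilon^{-c}$. For unrestricted features, a quadratic gap remains between Theorems 1 and 2(b). The hard instance in Theorem 2 has $\lambda_0$ polynomially small in $\varepsilon$, so the theorem gives optimality at a given condition number and not at a given $\lambda_0$.

We have not optimized the dependence on $B$, and we do not claim sharp bounds when $\kappa>1/\varepsilon$ or $\varepsilon>\alpha$. Our constructions use the original path, so they compress the data for later use and do not speed up the first computation of that path. Approximate combination distillation and kernel regression are not treated here.

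## A Proofs Deferred from Section 4.1

### A.1 Upper bounds

Put $c_1=\sigma'(B+1)$ and $s(\lambda)=\lambda+h_-$. The first lemma converts a small gradient into a small parameter error.

**Lemma 1.** *Let $\nu$ be a standard dataset with features in a subspace $W$. Let $\lambda\ge0$, $s>0$ and $0<\varepsilon\le1$, and suppose that $H_\nu+\lambda I\succeq\frac s2I$ on $W$. If $\theta\in W$ satisfies $\|\theta\|\le B$ and $\|G_\nu(\theta)+\lambda\theta\|\le c_1s\varepsilon$, then $\theta^\lambda(\nu)$ exists and lies within $\varepsilon$ of $\theta$.*

*Proof.* On the ball of radius $B+1$ in $W$, the objective has Hessian at least $4c_1H_\nu+\lambda I\succeq2c_1sI$. Its outward derivative on the sphere of radius $\varepsilon$ about $\theta$ is therefore positive. So it has a unique minimizer over $W$, and this minimizer lies inside the sphere. A component orthogonal to $W$ leaves the loss unchanged and increases the norm. □

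We next extend the path to complex parameters. Since $\sigma'(u)=1/(2+2\cosh u)$, we have $|\sigma'(u)|\le\frac12$ and $\operatorname{Re}\sigma'(u)>0$ whenever $|\operatorname{Im}u|\le1$. Hence every positive standard measure $\rho$ satisfies
$$\|\nabla G_\rho(\theta)\|\le2\|H_\rho\|\qquad\text{for }\theta\in\mathbb C^d\text{ with }\|\operatorname{Im}\theta\|\le1.\tag{1}$$
For real $\theta$, the bound is $\|H_\rho\|$.

A *chart* is a holomorphic map $\varphi$ from the open unit disc to $\mathbb C^d$, with real Taylor coefficients, such that $\|\varphi(t)-\varphi(0)\|\le1$. It *covers* $\lambda$ if $\theta^\lambda=\varphi(t)$ for some $t\in[-\frac12,\frac12]$.

**Lemma 2.** *For any instance and any $T\ge2$, there are $O(\log T)$ charts covering all $\lambda\ge\lambda_0$ with $s(\lambda)\le Ts(\lambda_0)$. If the condition number is at most $\kappa$, where $\kappa\ge2$, then $O(\log\kappa)$ charts cover all $\lambda\ge\lambda_0$.*

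*Proof.* By compactness, there is a $c_2\in(0,\frac14]$ with $\operatorname{Re}\sigma'(u)\ge c_2$ for $|\operatorname{Re}u|\le B+1$ and $|\operatorname{Im}u|\le1$. Fix $\lambda_*\ge\lambda_0$ and write $s_*=s(\lambda_*)$. For complex $\theta,\lambda$ with $\|\theta-\theta^{\lambda_*}\|\le1$ and $|\lambda-\lambda_*|\le2c_2s_*$, and for all $v\in\mathbb C^d$,
$$\operatorname{Re}\,v^*(\nabla G_\mu(\theta)+\lambda I)v\ge(4c_2h_-+\lambda_*-2c_2s_*)\|v\|^2\ge2c_2s_*\|v\|^2 .$$
On this set, the right side of the differential equation
$$\frac{d\theta}{d\lambda}=-(\nabla G_\mu(\theta)+\lambda I)^{-1}\theta$$
is therefore holomorphic and bounded by $(B+1)/(2c_2s_*)$.

Put $r=2c_2/(B+1)$. Picard iteration from $\theta(\lambda_*)=\theta^{\lambda_*}$ gives a holomorphic solution on $|\lambda-\lambda_*|<rs_*$. It is real on the real axis and stays within distance 1 of $\theta^{\lambda_*}$. The quantity $G_\mu(\theta)+\lambda\theta$ is constant along the solution, hence zero. So the solution equals $\theta^\lambda$ at real $\lambda\ge\lambda_0$. Rescaling the disc gives a chart covering $s_*\le s(\lambda)\le(1+r/2)s_*$. Taking $s_*$ in geometric progression proves the first claim.

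For large $\lambda$, put $a=\lambda_0+h_+\le\kappa s(\lambda_0)$ and $\Lambda=2(B+2)a$. We have $\|G_\mu(0)\|\le\|G_\mu(\theta^{\lambda_0})\|+h_+B\le aB$. By (1), for $|t|<1$ the map $\theta\mapsto-tG_\mu(\theta)/\Lambda$ is a $\frac12$-contraction of the complex unit ball into itself. Its fixed point $\varphi(t)$ is a chart, and $\varphi(t)=\theta^{\Lambda/t}$ for $t>0$. This chart covers all $\lambda\ge2\Lambda$. The remaining values are covered by the first claim with $T=O(\kappa)$. □

**Lemma 3.** *Let $\rho$ be a finitely supported positive standard measure with features in a subspace $W$. Fix $J$ charts and an integer $p\ge1$. There are a subspace $W'\subseteq W$ of dimension $w\le2Jp$ and a positive standard measure $\rho'$ with features in $W'$ that have the following properties. Here $P$ and $P'$ are the orthogonal projections onto $W$ and $W'$.*

*(i) $\rho'$ has the same mass as $\rho$ and at most $1+w(w+1)/2+Jpw$ atoms, and $H_{\rho'}=P'H_\rho P'$.*

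*(ii) $\|G_{\rho'}(\theta^\lambda)-G_\rho(\theta^\lambda)\|\le7\|H_\rho\|2^{-p}$ for every covered $\lambda$.*

*Proof.* We use the Schwarz lemma in the following form. If $F$ is holomorphic on the unit disc, $\|F-F(0)\|\le L$, and the Taylor coefficients of $F$ of order less than $p$ vanish, then $\|F(t)\|\le L2^{-p}$ for $|t|\le\frac12$.

Let $W'$ be spanned by the Taylor coefficients of order less than $p$ of $P\varphi$ and $G_\rho\circ\varphi$, over all $J$ charts $\varphi$. Apply the Schwarz lemma to $(P-P')\varphi$ and, using (1), to $(I-P')G_\rho\circ\varphi$. For covered $\lambda$, this gives
$$\|(P-P')\theta^\lambda\|\le2^{-p},\qquad\|(I-P')G_\rho(\theta^\lambda)\|\le2\|H_\rho\|2^{-p}.$$
Let $\rho''$ be obtained from $\rho$ by applying $P'$ to each feature. Then $G_{\rho''}(\theta)=P'G_\rho(P'\theta)$, while $G_\rho(\theta)=G_\rho(P\theta)$. Hence
$$\|G_{\rho''}(\theta^\lambda)-G_\rho(\theta^\lambda)\|\le3\|H_\rho\|2^{-p}.$$

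Now consider the mass of $\rho''$, the matrix $H_{\rho''}$, and the Taylor coefficients of order less than $p$ of each $G_{\rho''}\circ\varphi$. These amount to $1+w(w+1)/2+Jpw$ real linear functions of the weights. By Carathéodory's theorem for cones, some positive measure $\rho'$ on at most that many atoms of $\rho''$ gives them the same values. This proves (i). The Schwarz lemma applies to $(G_{\rho'}-G_{\rho''})\circ\varphi$ with $L=4\|H_\rho\|$, which proves (ii). □

*Proof of Theorem 1.* Apply Lemma 3 to $\rho=\mu$ and $W=\mathbb R^d$, with the $O(\log\kappa)$ charts of Lemma 2 and $p=\lceil\log_2(14\kappa/(c_1\varepsilon))\rceil$. The resulting dataset $\nu$ has size $O(m\min\{m,d\})$, and $H_\nu\succeq h_-I$ on $W'$.

For $\lambda\ge\lambda_0$ we have $G_\mu(\theta^\lambda)=-\lambda\theta^\lambda$ and $G_\nu(P'\theta^\lambda)=G_\nu(\theta^\lambda)\in W'$. Since $h_+\le\kappa s(\lambda)$,
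$$\|G_\nu(P'\theta^\lambda)+\lambda P'\theta^\lambda\|=\big\|P'\big(G_\nu(\theta^\lambda)-G_\mu(\theta^\lambda)\big)\big\|\le7h_+2^{-p}\le\tfrac12c_1s(\lambda)\varepsilon.\tag{2}$$
Lemma 1, applied with tolerance $\varepsilon/2$, places $\theta^\lambda(\nu)$ within $\varepsilon/2$ of $P'\theta^\lambda$. The proof of Lemma 3 also gives
$$\|\theta^\lambda-P'\theta^\lambda\|\le2^{-p}\le\varepsilon/4.\tag{3}$$
The total error is at most $3\varepsilon/4$. Since $s(\lambda)\ge s(\lambda_0)>0$, the remaining slack allows the weights to be perturbed to rational values. □

*Proof of Theorem 3(a).* The condition number is at most $1+1/(4\alpha)\le1/\varepsilon$. The preceding proof therefore gives a dataset $\nu$ with $n_0=O(\log^4(1/\varepsilon))$ atoms and features in a subspace $W'$, satisfying (2) and (3). Let $k=\lceil C/(\alpha\varepsilon)\rceil$ for a large constant $C$. We round $k\nu$ to a multiset of $k$ points.

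First output each atom of $k\nu$ as many times as the integer part of its weight. The fractional parts form a measure $\rho_1$ of integer mass $N_1\le n_0$.

Given a remainder $\rho_i$ of integer mass $N_i$, apply Lemma 3 to it inside $W'$. Use $p=\lceil2\log_2N_i\rceil$ and the charts of Lemma 2 for $T=N_i^2$. The result $\rho_i'$ has $O(\log^4N_i)$ atoms. This is at most $N_i/2$ provided that $N_i\ge N_*$, for a suitable constant $N_*\ge2$. Output the integer parts of $\rho_i'$, and let $\rho_{i+1}$ consist of the fractional parts. Its mass $N_{i+1}$ is an integer with $N_{i+1}\le N_i/2$. As soon as $N_i<N_*$, stop and output $N_i$ copies of the origin.

At each step and for every $\lambda\ge\lambda_0$,
$$\|G_{\rho_i'}(\theta^\lambda)-G_{\rho_i}(\theta^\lambda)\|\le\frac{2}{N_i}\cdot\frac{s(\lambda)}\alpha .$$
For covered $\lambda$, this follows from Lemma 3, since $\|H_{\rho_i}\|\le N_i/4$ and $s(\lambda)\ge\alpha$. For uncovered $\lambda$, we have $s(\lambda)>N_i^2\alpha$. The left side is then at most $2N_i$, because the gradient of a standard point has norm at most 1.

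The final step changes the gradient by at most $N_*$, and $\sum_i2/N_i\le4$ over the earlier steps. The uniform measure $\hat\nu$ on the $k$ output points thus satisfies
$$\|G_{\hat\nu}(\theta^\lambda)-G_\nu(\theta^\lambda)\|\le\frac{(4+N_*)s(\lambda)}{\alpha k}\le\tfrac14c_1s(\lambda)\varepsilon$$
for large $C$. The features of $\hat\nu$ lie in $W'$, so the same bound holds at $P'\theta^\lambda$.

The first batch of output points alone gives $H_{\hat\nu}\succeq H_\nu-\frac{n_0}{4k}I$. For large $C$ we have $n_0/(4k)\le\alpha/2$, so $H_{\hat\nu}+\lambda I\succeq\frac12s(\lambda)I$ on $W'$. By (2), Lemma 1 applies to $\hat\nu$ at $P'\theta^\lambda$ with tolerance $3\varepsilon/4$. Adding (3) finishes the proof. □

### A.2 Lower bounds

It suffices to construct weighted hard examples with features in the open unit ball and labels in $[0,1]$, and to prove the bounds for tolerance $2\varepsilon$. We need the constraints on norm, curvature and condition number to hold strictly.

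To see this, split each atom into two atoms with labels 0 and 1 and the same total loss. Approximate the weights by rationals, repeat points accordingly, and perturb the copies to make the features distinct. This changes $H_\mu$ by an arbitrarily small amount. The same is true of $G_\mu$, uniformly on $\|\theta\|\le B$. By Lemma 1 with $W=\mathbb R^d$, the path then moves arbitrarily little, uniformly over $\lambda\ge\lambda_0$.

We will use the following consequence of the two optimality conditions. If $\tilde\theta=\theta^\lambda(\nu)$ is within $2\varepsilon$ of $\theta^\lambda$, then
$$\|G_\nu(\tilde\theta)-G_\mu(\tilde\theta)\|=\|\lambda(\theta^\lambda-\tilde\theta)+G_\mu(\theta^\lambda)-G_\mu(\tilde\theta)\|\le2(\lambda+h_+)\varepsilon.\tag{4}$$

The next lemma recovers the leading pole coefficients of a rational function from its values on a half-line. It is a standard Blaschke product estimate.

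**Lemma 4.** *Let $\kappa\ge2$ and $D\ge1$. Put $\xi_j=2\kappa^{j/(2D)}-1$ for $0\le j\le D$, and $K=8\sqrt\kappa\,e^{2\pi^2D/\log\kappa}$. Suppose that*
$$f(z)=c_\infty+\sum_{j=0}^D\sum_{l=1}^r\frac{c_{jl}}{(z+\xi_j)^l}$$
*has vector coefficients and satisfies $\|f(z)\|\le\delta z$ for all $z\ge1$. Then $\|c_{jr}\|\le K^{r+1}\delta$ for all $j$.*

*Proof.* Let $t=\log\kappa/(4D)$ and $w_j=\sqrt{1+\xi_j}=\sqrt2e^{jt}$. The function
$$F(w)=\frac{f(1-w^2)}{(1+w)^2}\prod_{i=0}^D\Big(\frac{w-w_i}{w+w_i}\Big)^r$$
is holomorphic on $\operatorname{Re}w\ge0$ and vanishes at infinity. On the imaginary axis we have $1-w^2=|1+w|^2\ge1$, so $\|F\|\le\delta$ there. The maximum principle gives
$$\delta\ge\|F(w_j)\|=\frac{\|c_{jr}\|}{(1+w_j)^2}\bigg(\frac1{4w_j^2}\prod_{i\ne j}\tanh\frac{|i-j|t}2\bigg)^r .$$
Since $\int_0^\infty\log\coth(u/2)\,du=\pi^2/4$, the product is at least $\prod_{l\ge1}\tanh^2(lt/2)\ge e^{-\pi^2/(2t)}$. Finally, $(1+w_j)^2\le4w_j^2\le8\sqrt\kappa$. □

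*Proof of Theorem 2.* Let $\eta=\varepsilon^{1/7}$ and $M=\eta^{-1/A}$, where $A$ is a large absolute constant. Replace $\kappa$ by $\min\{\kappa,\sqrt M\}$. Since $\kappa\le1/\varepsilon$, this reduces $\log\kappa$ by a factor of at most $14A$. Set
$$D=\Big\lfloor\frac{\log\kappa\,\log M}{4\pi^2}\Big\rfloor .$$
For small $\varepsilon$ we have $\kappa\ge2$, $2\le D<M$ and $K\le M$. We will prove the lower bound $\binom D2$ in (a), for features of norm at most $M$, and the lower bound $D+1$ in (b). These imply the theorem.

Write $O^*(u)$ for a quantity of norm at most $M^Cu$, where $C$ is an absolute constant that does not depend on $A$. We choose $A$ last, so that each of the finitely many terms $O^*(\eta)$ and $O^*(\sqrt\eta)$ below is smaller than $M^{-3}$.

**Step 1: the instance.** We work in $\mathbb R^{D+1}$, with coordinates $x_0,\dots,x_D$, and take $\lambda_0=\eta^2$. The dataset $\mu$ has a bulk part and a rare part.

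For each $0\le j\le D$, the bulk has an atom of weight $w=(1-\eta^3)/(D+1)$ with
$$x=2\eta\sqrt{\xi_j/w}\;e_j,\qquad y=\frac12+\frac{\eta^2}{2\sqrt{w\xi_j}} .$$

For the rare part, let $t_\pm=-1\pm\sqrt3$ and $\zeta=1/(3\sqrt{D+1})$. Consider the $\binom D2$ vectors $\zeta(1,t_1,\dots,t_D)$ in which exactly two of the $t_j$ equal $t_+$ and the others equal $t_-$. Let $\rho$ be the uniform measure on these vectors, with label $\frac12$. The rare part is $\eta^3\rho$.

All features lie in the open unit ball and all labels lie in $[0,1]$. Moreover,
$$b_\mu=\eta^3\mathbf 1,\qquad H_\mu=\eta^2\operatorname{diag}(\xi_j)+\eta^3H_\rho .$$
The condition number is at most $\sqrt\kappa+\eta/8<\kappa$. Also $\|\theta^\lambda\|\le\|b_\mu\|/\lambda=O^*(\eta)$, which is less than $B$ for small $\varepsilon$. The bulk contributes $O^*(\eta^4)$ to $\int\|x\|^4d\mu$, and the rare part contributes at most $\eta^3$.

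Write $\lambda=\eta^2z$ with $z\ge1$, and let $\gamma(z)$ be the vector with coordinates $1/(z+\xi_j)$. Since $\tau(u)=u/4+O(|u|^3)$, the optimality condition reads
$$\eta^2\operatorname{diag}(z+\xi_j)\,\theta^\lambda=\eta^3\mathbf 1+O^*(\eta^4).$$
Thus, uniformly in $z\ge1$,
$$\theta^\lambda=\eta\gamma(z)+O^*(\eta^2).\tag{5}$$

**Step 2: part (b).** Suppose that a $2\varepsilon$-PD has at most $D$ atoms. Some unit vector $v$ is orthogonal to all of its features, and hence to all of its models. By (5), $v^\top\gamma(z)=O^*(\eta)$ for all $z\ge1$. Lemma 4 with $r=1$ gives $v=O^*(\eta)$, a contradiction.

**Step 3: the moments determined by the path.** Let $\nu$ be a $2\varepsilon$-HD with features of norm at most $M$. Put
$$\Delta=\nu-\mu,\qquad X=\|H_\Delta\|,\qquad Q=\int\|x\|^4\,d(\nu+\mu).$$
Since $\varepsilon=\eta^7$, the model $\theta^\lambda(\nu)$ also satisfies (5). We substitute this into (4) and use $\tau(u)=u/4-u^3/48+O(|u|^5)$, which holds for all real $u$. The fifth-order remainder contributes $O^*(Q\eta^5)$, because $\|x\|^6\le M^2\|x\|^4$. We obtain
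$$\eta H_\Delta\gamma(z)-b_\Delta-\frac{\eta^3}{48}\int x\,\big(x^\top\gamma(z)\big)^3d\Delta=O^*(X\eta^2+Q\eta^4+\eta^7)\,z .\tag{6}$$

The cubic term is $O^*(Q\eta^3)$. Move it to the right side and apply Lemma 4 with $r=1$. The residues are the columns of $\eta H_\Delta$, so $X=O^*(X\eta+Q\eta^2+\eta^6)$. Absorbing the first term gives $X=O^*(Q\eta^2+\eta^6)$. The right side of (6) is therefore $O^*(Q\eta^4+\eta^7)z$.

Now apply Lemma 4 with $r=3$ to the whole left side of (6). Its coefficient of $(z+\xi_j)^{-3}$ is $-\frac{\eta^3}{48}\int x\,x_j^3\,d\Delta$. Hence
$$\int x_ix_j^3\,d\Delta=O^*(Q\eta+\eta^4)\qquad(0\le i,j\le D).$$
Taking $i=j$ and using $\|x\|^4\le(D+1)\sum_jx_j^4$ gives $Q=O^*(\eta^3+Q\eta)$, and so $Q=O^*(\eta^3)$. With $\nu'=\eta^{-3}\nu$, we conclude that
$$\int\|x\|^4d\nu'=O^*(1),\qquad\int x_ix_j^3\,d(\nu'-\rho)=O^*(\eta)\quad(0\le i,j\le D).\tag{7}$$

**Step 4: further moments from positivity.** For $1\le j\le D$, let
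$$q_j=(x_j-t_+x_0)(x_j-t_-x_0)=x_j^2+2x_jx_0-2x_0^2 .$$
This form vanishes on the support of $\rho$. The values $t_\pm$ were chosen so that its square has no $x_j^2x_0^2$ term:
$$q_j^2=x_j^4+4x_0x_j^3-8x_jx_0^3+4x_0^4 .$$
Every monomial here is controlled by (7), so $\int q_j^2\,d\nu'=O^*(\eta)$.

For $j\ge1$ and any $i$, we also have the identity
$$6x_0^2x_ix_j=x_ix_j^3+4x_ix_0^3-x_i(x_j-2x_0)q_j .$$
By (7) and the Cauchy–Schwarz inequality,
$$\int x_0^2x_ix_j\,d(\nu'-\rho)=O^*(\sqrt\eta)\qquad(0\le i,j\le D).\tag{8}$$
The case $i=j=0$ is already part of (7).

**Step 5: counting atoms.** For $x_0\ne0$, define $u(x)\in\mathbb R^D$ by $u_j=(x_j/x_0-t_-)/(2\sqrt3)$. Let $\omega$ be the image under $u$ of the measure $\zeta^{-4}x_0^4\,\nu'$. The same operation sends $\rho$ to the uniform distribution $\omega_0$ on $\{e_i+e_j:i<j\}$. By (8), the moments of degree at most two of $\omega$ and $\omega_0$, including their masses, differ by $O^*(\sqrt\eta)$.

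Let $\hat u$ be a nearest point to $u$ in $\{0,1\}^D$. We have $|u_j-\hat u_j|\le2|u_j(u_j-1)|$ and $q_j=12x_0^2u_j(u_j-1)$. Therefore $\int\|u-\hat u\|^2d\omega=O^*(\eta)$. By Cauchy–Schwarz, the moments of $\hat u$ of degree at most two under $\omega$ are also within $O^*(\sqrt\eta)$ of those of $\omega_0$. In particular,
$$\omega\Big(\sum_j\hat u_j\ne2\Big)\le\int\Big(\sum_j\hat u_j-2\Big)^2d\omega=O^*(\sqrt\eta).$$
For each $i<j$, it follows that
$$\omega(\hat u=e_i+e_j)\ge\int\hat u_i\hat u_j\,d\omega-\omega\Big(\sum_l\hat u_l\ne2\Big)\ge\binom D2^{-1}-O^*(\sqrt\eta)>0 .$$
So $\omega$ has at least $\binom D2$ atoms, and hence so does $\nu$. □

For the unweighted lower bound, we need two test functions. Their construction uses the following fact, which we will need again in Appendix B.

**(LI)** The functions $x\mapsto\tau(\theta x)$, for $\theta>0$, are linearly independent.

Indeed, in any finite family, the member with the largest $\theta$ has a pole at $i\pi/\theta$, where all the others are regular.

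**Lemma 5.** *There are absolute constants $\beta,c_0>0$ and $a,a'\in(0,1)$, and functions $\psi,\chi$ of the form*
$$x\mapsto\sum_lc_l\,x\,\tau(\theta_lx),\qquad\theta_l\in[\beta,2\beta],\quad\sum_lc_l=0,\tag{9}$$
*with finitely many terms, such that:*

*(i) $\psi\ge0$, $\psi(a)=\chi(a)=0$, and $\chi(a')=2\psi(a')>0$;*

*(ii) $\psi(x)\ge c_0$ whenever $\chi(x)>\psi(x)$.*

*Proof.* It suffices to take $\beta=1$ and find $a,a'>0$, since a dilation of $x$ then moves them into $(0,1)$. The functions (9) are even and vanish at 0, so we work on $(0,\infty)$. By (LI), they form an infinite-dimensional space $\mathcal F$.

Let $\psi_0(x)=x\tau(2x)-x\tau(x)>0$. It is asymptotic to $x^2/4$ at 0 and to $xe^{-x}$ at infinity. Every $f\in\mathcal F$ is analytic, vanishes to second order at 0, and equals $-x\sum_lc_l\sigma(-\theta_lx)$. So $f/\psi_0$ has finite limits at 0 and at infinity. The subspace $\mathcal F_0$ on which both limits vanish is still infinite-dimensional.

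Choose a nonzero $f\in\mathcal F_0$, and multiply it by a real scalar so that $\max f/\psi_0=1$. Put $\psi=\psi_0-f\ge0$. This function has a zero $a>0$. Since it is analytic and $\psi/\psi_0\to1$ at both ends, it has finitely many positive zeros, each of finite order.

Next choose a nonzero $\chi\in\mathcal F_0$ that vanishes at each of these zeros to a higher order than $\psi$ does. This imposes only finitely many linear conditions. Pick $a'$ with $\chi(a')\ne0$, so that $\psi(a')>0$, and rescale $\chi$ to satisfy (i).

The ratio $\chi/\psi$ tends to zero at 0, at infinity, and at each zero of $\psi$. The set $\{\chi>\psi\}$ therefore lies in a compact subset of $(0,\infty)$ on which $\psi$ is positive. This gives (ii). □

We take $B_0=4\beta$.

*Proof of Theorem 3(b).* Let $\mu$ have weight $5\alpha/a^2$ at $a$, weight $\delta\le\alpha$ at $a'$, and its remaining weight at 0. Give each feature $x$ the label $\sigma(3\beta x)$. Then $\theta^0=3\beta<B$ and $\alpha<H_\mu<2\alpha$. As $\lambda$ grows, $\theta^\lambda$ decreases continuously from $3\beta$. It reaches $\beta/2$ at
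$$\lambda=\frac{-G_\mu(\beta/2)}{\beta/2}\le5H_\mu\le10\alpha .$$

Let $\nu$ be an unweighted $2\varepsilon$-HD of size $k$, where $2\varepsilon<\beta/2$. Its path is continuous for $\lambda>0$. So every $\theta\in[\beta,2\beta]$ equals $\theta^\lambda(\nu)$ for some $\lambda\in(0,10\alpha]$. By (4), $|G_\nu(\theta)-G_\mu(\theta)|\le24\alpha\varepsilon$ throughout $[\beta,2\beta]$.

The coefficients in (9) sum to zero, so the label terms $b_\nu$ and $b_\mu$ cancel in the corresponding combinations of gradients. Hence, for an absolute constant $C_1$,
$$\Big|\int\psi\,d(\nu-\mu)\Big|\le C_1\alpha\varepsilon,\qquad\Big|\int(\chi-\psi)\,d(\nu-\mu)\Big|\le C_1\alpha\varepsilon .$$

Choose $\delta=2C_1\alpha\varepsilon/\psi(a')$, which is at most $\alpha$ for small $\varepsilon$. Both $\psi$ and $\chi-\psi$ then have integral $2C_1\alpha\varepsilon$ under $\mu$. It follows that $\int(\chi-\psi)\,d\nu>0$, so some distilled feature $x$ has $\chi(x)>\psi(x)$. That point has weight at least $1/k$, and Lemma 5 gives
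$$\frac{c_0}k\le\int\psi\,d\nu\le3C_1\alpha\varepsilon .$$
Thus $k=\Omega(1/(\alpha\varepsilon))$. □

## B Proofs Deferred from Section 4.2

We use the following case of [4, Theorem 3].

**Ax's theorem.** *Let $f_1,\dots,f_r$, with $r\ge1$, be real-analytic functions on an open interval. Suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

*Proof of Theorem 4.* We may assume that $V\ne\{0\}$. By the implicit function theorem, $\theta^\lambda$ is real-analytic on $(0,\infty)$, and it tends to 0 as $\lambda\to\infty$. If $v\in V$ and $v^\top\theta^\lambda$ is constant on $I$, then it vanishes for all $\lambda>0$, and so $v=0$.

In particular, the arc $\{\theta^\lambda:\lambda\in I\}$ spans $V$. This arc lies in the span of the features of each dataset. Hence $S(\mu)$ and $S(\nu)$ both span $V$.

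**Step 1: from the arc to all of $V$.** The additive group generated by $S(\mu)\cup S(\nu)$ is finitely generated and torsion-free. Let $v_1,\dots,v_r$ be a $\mathbb Z$-basis of it, and put $E_l(\theta)=e^{v_l^\top\theta}$. For $\rho\in\{\mu,\nu\}$ and $\theta\in V$, we can write
$$g_\rho(\theta):=P_VG_\rho(\theta)=R_\rho\big(E_1(\theta),\dots,E_r(\theta)\big).$$
Here $R_\rho$ is a vector of rational functions whose denominators are positive at positive arguments.

By the first paragraph, the functions $f_l(\lambda)=v_l^\top\theta^\lambda$ satisfy the hypothesis of Ax's theorem on $I$. The optimality condition gives
$$f_l=-\frac1\lambda\,v_l^\top R_\mu(e^{f_1},\dots,e^{f_r}).$$
So the field in Ax's theorem is contained in $\mathbb C(\lambda,e^{f_1},\dots,e^{f_r})$. The $r+1$ generators of the latter field must therefore be algebraically independent. Consequently, any polynomial relation among the entries of $g_\mu$ and $g_\nu$ that holds along the arc holds on all of $V$.

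In case (a), $g_\mu=g_\nu$ along the arc, and hence on $V$. In case (b), both $g_\mu(\theta^\lambda)$ and $g_\nu(\theta^\lambda)$ are multiples of $\theta^\lambda$, so the $2\times2$ minors of this pair vanish along the arc. In either case,
$$g_\mu(\theta)\text{ and }g_\nu(\theta)\text{ are linearly dependent for every }\theta\in V.\tag{10}$$

**Step 2: recovering the features.** The conclusions of Step 1 are symmetric in $\mu$ and $\nu$. It is therefore enough to show that each $e\in S(\mu)$ belongs to $S(\nu)$. For $\rho\in\{\mu,\nu\}$, define
$$\psi_\rho(t)=\sum_iw_i\,|\xi_i|\,\tau(|\xi_i|t).$$
The sum runs over the atoms of $\rho$ whose projected feature is $\xi_ie$ for some $\xi_i\ne0$, and $w_i$ is the weight of the atom.

If $\dim V=1$, we are in case (a), and $g_\rho(\theta)=\psi_\rho(e^\top\theta)e-P_Vb_\rho$. Subtracting the values at $\theta=0$ gives $\psi_\mu=\psi_\nu$.

If $\dim V\ge2$, choose a nonzero $u\in V$ that is orthogonal to $e$, but not to any element of $S(\mu)\cup S(\nu)$ outside the line $\mathbb Re$. For $\theta\in V$,
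$$\lim_{T\to\pm\infty}g_\rho(\theta+Tu)=\psi_\rho(e^\top\theta)\,e+c_\rho^\pm,$$
where the vectors $c_\rho^\pm$ do not depend on $\theta$. Since $S(\nu)$ spans $V$,
$$u^\top(c_\nu^+-c_\nu^-)=\int|u^\top x|\,d\nu>0.$$
Fix a sign for which $u^\top c_\nu^\pm\ne0$, and drop it from the notation. Passing to the limit in (10) gives
$$\psi_\mu(e^\top\theta)e+c_\mu=q\,\big(\psi_\nu(e^\top\theta)e+c_\nu\big)$$
for a scalar $q$. Taking the inner product with $u$ shows that $q=u^\top c_\mu/u^\top c_\nu$, which does not depend on $\theta$. Subtracting the identity at $\theta=0$ gives $\psi_\mu=q\psi_\nu$.

In both cases, $\psi_\mu$ is a multiple of $\psi_\nu$. Since $e\in S(\mu)$, the function $\tau(t)$ occurs in $\psi_\mu$ with a positive coefficient. By (LI), it also occurs in $\psi_\nu$. Thus $e\in S(\nu)$.

**Step 3: generic datasets.** Expanding the optimality condition at $\lambda=\infty$ gives
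$$\theta^\lambda=\frac{b_\mu}\lambda-\frac{H_\mu b_\mu}{\lambda^2}+O(\lambda^{-3}).$$
So $b_\mu$ and $H_\mu b_\mu$ both lie in $V$.

It follows that $N(\mu)=n$ whenever all the numbers $x_i^\top b_\mu$ and $(x_i\pm x_j)^\top b_\mu$, for $i\ne j$, are nonzero. Each of these is a polynomial in the features. It is not the zero polynomial, as one sees by taking $x_i=e_1$ and all other features zero.

Similarly, $\dim V\ge2$ whenever the first $2\times2$ minor of the pair $(b_\mu,H_\mu b_\mu)$ is nonzero. This polynomial is nonzero at $x_1=e_1$, $x_2=2e_2$, with all other features zero. The zero sets of finitely many nonzero polynomials have Lebesgue measure zero, which completes the proof. □
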